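\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The reward query complexity of multivariate\\ Monte Carlo estimation at low precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many reward queries a quantum algorithm needs to estimate, to error $\varepsilon$ in $\ell_p$-norm, the mean of a $d$-dimensional reward of $\ell_q$-norm at most one. Cornelissen and Jerbi gave algorithms for four types of reward oracle and stated matching lower bounds, but their hard instances exist only when $\varepsilon=O(d^{1/p-1/q})$. For fixed $q<p$, and $\varepsilon$ between $d^{1/p-1/q}$ and a small constant, we determine all four complexities up to polylogarithmic factors. In most cases they are polynomially smaller than the bounds stated before. For distribution oracles, with $k=\varepsilon^{-1/(1/q-1/p)}$, the complexity is
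\[
\widetilde{\Theta}\big(d^{1-\sigma}k^{\sigma}\big),\qquad \sigma=\min_{\ell=1,2,\dots}\frac{1+\ell/q}{4(1-2^{-\ell})}.
\]
The exponent is piecewise linear in $1/q$, with infinitely many breakpoints $q=4,11,26,57,\dots$. The algorithm lists all large coordinates by annealing a quantum walk on tables of collisions. The lower bound interpolates the state of an algorithm at small values of one coordinate and extrapolates it to a large value.
\end{abstract}

\section{Introduction}

A Monte Carlo process has two ingredients: dynamics that produce a random path, and a reward assigned to that path. Cornelissen and Jerbi \cite{CJ21} count quantum queries to the two separately. They consider rewards in $\R^d$ that are bounded in $\ell_q$-norm, ask for the expected reward to error $\varepsilon$ in $\ell_p$-norm, and compare four ways to encode rewards in phases or amplitudes. For each encoding they give an algorithm whose cost is a power of $d$ divided by $\varepsilon$.

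How far can these algorithms be improved? Theorem~5.9 of \cite{CJ21} asserts that their reward query counts are optimal, up to logarithms, for every $\varepsilon$ below the bound on the rewards, which we normalize to $1$. The proof hides a bit in each of the $d$ coordinates, using entries of size about $\varepsilon d^{-1/p}$. Such vectors obey the $\ell_q$-bound only if $\varepsilon=O(d^{1/p-1/q})$. When $q<p$, this leaves out a polynomially wide range of precisions, including every constant precision. We call this range the \emph{low-precision regime}.

In this regime only about
\[
k=\varepsilon^{-1/(1/q-1/p)}\le d
\]
coordinates matter, namely those of size at least about $k^{-1/q}$. The task is to locate them among the others. Its cost depends on the encoding in ways that are invisible at high precision.

\paragraph{Main contributions}
For fixed $1\le q<p\le\infty$ and $d^{1/p-1/q}\le\varepsilon\le\varepsilon_0(p,q)$, we determine the reward query complexity for all four oracles, up to polylogarithmic factors. Table~\ref{tab:main} lists the results. They cover the exact-depth and path-independent problems of \cite{CJ21} at finite depth, with the error measured in the standard basis. We count reward queries only. The lower bounds lose no logarithmic factors, and hold for a process with a single state.

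\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{r|c|c|c}
Reward oracle & Bound in \cite{CJ21} & Complexity at low precision & Case $q=2$, $p=\infty$\\\hline
Phase & $d^{1+\frac1p}/\varepsilon$ & $d^{\frac12}k^{\frac12+\frac1q}$ & $d^{1/2}/\varepsilon^{2}$\\
Probability & $d^{1-\frac1{2q}+\frac1p}/\varepsilon$ & $d^{\frac12}k^{\frac12+\frac1{2q}}$ & $d^{1/2}/\varepsilon^{3/2}$\\
Distribution & $d^{1-\frac1q+\frac1p}/\varepsilon$ & $d^{1-\sigma}k^{\sigma}$ & $d^{1/3}/\varepsilon^{4/3}$\\
Lattice & $d^{1-\frac1q+\frac1p}/\varepsilon$ & $d^{1-\frac1q}k^{\frac1q}$ & $d^{1/2}/\varepsilon$
\end{tabular}
\caption{Reward queries for fixed $q<p$ and $d^{1/p-1/q}\le\varepsilon\le\varepsilon_0$, up to polylogarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The exponent $\sigma$ is defined in \eqref{eq:sigma}. The old and new expressions coincide at $k=d$.}
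\label{tab:main}
\end{table}

Each new bound is smaller than the old one by a positive power of $d/k$, except for lattice oracles at $p=\infty$, and for probability and distribution oracles at $(q,p)=(1,\infty)$. Thus Theorem~5.9 of \cite{CJ21} is false in the full range in which it is stated. This does not contradict its bounds at high precision.

The main result is the row for distribution oracles. Its exponent of $d$ is
\[
1-\sigma=\frac{2-2/q}{3}\quad(1\le q\le4),\qquad \frac{5-6/q}{7}\quad(4\le q\le 11),\qquad \frac{11-16/q}{15}\quad(11\le q\le26),\qquad\dots
\]
and tends to $3/4$ as $q\to\infty$. Distribution and lattice oracles have identical bounds in \cite{CJ21}. For every $q>1$ we separate them by the factor $(d/k)^{\sigma-1/q}$.

\paragraph{Quantum algorithms}
A distribution oracle produces samples from a distribution proportional to the value vector. Large coordinates cause collisions among these samples, but so do the many small ones. We build a superposition of tables that hold at most one collision for each coordinate. The coordinates are independent in this superposition, so it is the stationary state of a product of random walks on small trees, and the spectral gap is easy to bound. We prepare it by raising the weight of collisions of each size in turn. A measurement of the final state reveals each large coordinate with inverse polylogarithmic probability. The other three upper bounds follow from standard tools.

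\paragraph{Lower bounds}
We plant about $k$ large amplitudes in a background whose amplitudes take $\ell$ values at random. As a function of one background amplitude, the state of the algorithm agrees with a polynomial of degree $\ell-1$. We show that its higher coefficients grow slowly. We then evaluate the polynomial at the large amplitude. The resulting vector obeys the same differential equation as the true state, up to one term involving only the top coefficient. This bounds the speed at which a planted coordinate can be noticed. Optimizing over $\ell$ gives the minimum in the formula for $\sigma$.

\paragraph{Related work}
Cornelissen, Hamoudi and Jerbi \cite{CHJ22} treat all precisions for binary oracles in Euclidean norm, and for phase oracles with $q=\infty$, where our regime is empty. The distribution bound for $(q,p)=(1,\infty)$ is due to van Apeldoorn \cite{vA21}. Approximating a vector in $\ell_p$-norm by searching for its large entries goes back to Heinrich \cite{Hei04}, who worked with binary oracles. Our phase and probability algorithms follow that plan.

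The closest work to our main result concerns $\ell$-distinctness. After Ambainis's algorithm \cite{Amb07}, Belovs obtained the exponent $1-1/(4(1-2^{-\ell}))$ \cite{Bel12}, and recently proved it optimal \cite{Bel26}. Our tables have the size profile of his algorithm. Walks on tables of collisions appear in \cite{Bel13,JZ23}, and walks that output many collisions in \cite{BCSS23,BLSS25}. Distinctness algorithms were applied to statistics of distributions in \cite{Mon16,LW19}. The annealing method is that of Wocjan and Abeyesinghe \cite{WA08}.

The recursion in Lemma~\ref{lem:levels} has the form found by Liu and Zhandry \cite{LZ19} with compressed oracles \cite{Zha19}. Belovs \cite{Bel26} combines such a recursion with a separate estimate for the last level, as we do, and Hamoudi and Magniez \cite{HM21} bound the cost of finding many collision pairs. These results concern queries to a string. In our problem the oracle has no index register, a large coordinate can be sampled arbitrarily often, and most of the planted coordinates must be recovered. The extrapolation in Lemma~\ref{lem:extrapolate} handles these differences.

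\paragraph{Organization}
Section~\ref{sec:prelim} fixes the oracles and the known tools, and Section~\ref{sec:problem} states the problem. The algorithms are in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:lb}. Section~\ref{sec:app} gives an application, and Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $[n]_0=[n]\cup\{0\}$. Logarithms are binary. The exponents $1\le q<p\le\infty$ are fixed, $d$ is sufficiently large, and
\[
B=d^{1-1/q}.
\]
A tilde hides a power of $\log d$. All hidden constants, including this power, may depend on $p$ and $q$. A norm without a subscript is the Euclidean or operator norm. An algorithm must succeed with probability at least $2/3$, and is stopped if it exceeds its stated number of queries.

\subsection{Types of oracle access}

\begin{definition}[Reward oracles \cite{CJ21}]
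Let $\Omega$ be finite, and let $R:\Omega\to\R^d$ satisfy $\norm{R(\omega)}_q\le1$ for all $\omega$. The four reward oracles act as follows:
\begin{align*}
\text{phase:}&\quad \ket{\omega,j}\mapsto e^{iR(\omega)_j/2}\ket{\omega,j},\\
\text{probability:}&\quad \ket{\omega,j,0}\mapsto\ket{\omega,j}\Big(\sqrt{R(\omega)_j}\,\ket1+\sqrt{1-R(\omega)_j}\,\ket0\Big),\\
\text{distribution:}&\quad \ket{\omega,0}\mapsto\ket\omega\Big(\sum_{j=1}^d\sqrt{R(\omega)_j/B}\,\ket j+\sqrt{1-\norm{R(\omega)}_1/B}\,\ket0\Big),\\
\text{lattice:}&\quad \ket{\mathbf x,\omega}\mapsto e^{i\mathbf x^TR(\omega)/(2B)}\ket{\mathbf x,\omega}.
\end{align*}
For the second and third, rewards are non-negative. In the fourth, $\mathbf x$ ranges over a cubic grid in $[-1,1]^d$ whose mesh the algorithm may choose.
\end{definition}

As usual, inverse and controlled calls are allowed. An algorithm must work for every unitary that has the prescribed action.

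A \emph{sampler} for a distribution $P$ on $[d]_0$ is a unitary that prepares $\sum_w\sqrt{\mu(w)}\ket w$ for some finite distribution $\mu$, together with a known labelling of the outcomes $w$ by $[d]_0$ under which $\mu$ has image $P$.

\subsection{Known subroutines}

\begin{enumerate}
\item[(F1)] \cite{BHMT02} Suppose a circuit accepts with probability $v$. With $O(M)$ calls, one can estimate $v$ to error $2\pi\sqrt v/M+\pi^2/M^2$ with probability at least $8/\pi^2$. If $v\ge v_0$, amplitude amplification finds an accepting outcome with constant probability in $O(v_0^{-1/2})$ calls.
\item[(F2)] \cite{GAW19}, \cite[Lemma 2.3]{CJ21} A probability oracle for the numbers $\frac12+\frac14R(\omega)_j$ can be implemented to error $\delta$ with $\mathrm{polylog}(1/\delta)$ calls to the phase oracle.
\item[(F3)] \cite[Theorem 4.10]{CJ21} Given a unitary preparing $\sum_\omega\sqrt{\mu(\omega)}\ket\omega$, one can estimate $\E_\mu R$ to $\ell_\infty$-error $\delta\ge1/\mathrm{poly}(d)$ with $\Ot(B/\delta)$ lattice queries.
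\item[(F4)] \cite[Theorem 3.3]{CHJ22} Given such a unitary and a known function $X:\Omega\to\R^d$ with $\norm X\le1$ and $\E_\mu\norm X\le w$, one can estimate $\E_\mu X$ to $\ell_\infty$-error $\Ot(\sqrt w/n)$ with $\Ot(n)$ calls, for $1\le n\le\mathrm{poly}(d)$.
\item[(F5)] \cite[Corollary 1]{WA08} Call $I+(e^{i\pi/3}-1)\ket\psi\bra\psi$ the \emph{phase gate} of $\ket\psi$. If $|\langle\psi_{i-1}|\psi_i\rangle|\ge1/2$ for all $i\in[n]$, then $O(n\log(2n/\delta))$ uses of the phase gates of these states and their inverses take $\ket{\psi_0}$ to within distance $\delta$ of $\ket{\psi_n}$, up to a global phase.
\item[(F6)] \cite{Sze04} Let $U$ be a unitary involution and $\Pi$ a projector. If $\psi=\Pi\psi$ and $\Pi U\psi=\cos(\phi)\psi$, then $\psi$ is a combination of eigenvectors of $(2\Pi-I)U$ with eigenvalues $e^{\pm i\phi}$.
\end{enumerate}
We reduce failure probabilities to any inverse polynomial in $d$ by repetition and medians.

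\section{Monte Carlo estimation at low precision}
\label{sec:problem}

\subsection{Value functions}

We are given a reward oracle for $R$, and free use of a unitary preparing $\sum_\omega\sqrt{\mu(\omega)}\ket\omega$ for a distribution $\mu$ on $\Omega$. The \emph{value} is $V=\E_\mu R$, so $\norm V_q\le1$. The task is to output $\mathbf v$ with $\norm{\mathbf v-V}_p\le\varepsilon$. We assume $d^{1/p-1/q}\le\varepsilon\le1$ and set
\[
k=\varepsilon^{-1/(1/q-1/p)}\in[1,d],\qquad a=k^{-1/q}.
\]

This covers two problems of \cite{CJ21} for a Markov reward process of finite depth $T$. In the \emph{exact-depth} problem, $\omega$ is a path $(s_0,\dots,s_T)$ and $\mu$ is its law. In the \emph{path-independent} problem one wants $\E\sum_{t=0}^T\gamma^tR_S(s_t)$. Put $T_\gamma=\sum_{t=0}^T\gamma^t$, let $\omega$ consist of a path and an independent time $t$ of probability $\gamma^t/T_\gamma$, and let $R(\omega)=R_S(s_t)$. One query to $R_S$ gives one query to $R$, and the desired vector is $T_\gamma V$. In this case $\varepsilon$ therefore denotes the error divided by $T_\gamma$.

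Our lower bounds use a single reward vector. This is realized by a one-state process in both problems, for every $T$ and $\gamma$.

\subsection{The exponent}

Define
\begin{equation}
\label{eq:sigma}
\nu=\min_{n=1,2,\dots}\frac{q+n}{4(1-2^{-n})},\qquad \sigma=\frac\nu q .
\end{equation}
From now on, $\ell\ge2$ is a fixed integer with $2^\ell-\ell-1\le q\le2^{\ell+1}-\ell-2$. These intervals cover $[1,\infty)$.

Both of our bounds for distribution oracles involve a parameter $h\in[1,d^{1/q}]$, the ratio of a large coordinate to the background level $d^{-1/q}$. Given $h$, we put
\begin{equation}
\label{eq:params}
\kappa=dh^{-q},\qquad Q_h=dh^{-\nu}=d^{1-\sigma}\kappa^\sigma,\qquad f_m=h^{-\nu(2-2^{1-m})}\quad(m\ge0).
\end{equation}
Informally, $\kappa$ is the number of large coordinates, and $f_m$ is the fraction of background coordinates that can be seen $m$ times with $Q_h$ queries.

\begin{lemma}[Parameter relations]
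\label{lem:params}
The minimum in \eqref{eq:sigma} is attained at $n=\ell$, and $1\le Q_h\le d$. Moreover:
\begin{enumerate}
\item[(i)] $f_0=1$ and $f_m=(Q_h/d)\sqrt{f_{m-1}}$ for $m\ge1$.
\item[(ii)] The ratio $hf_m/f_{m-1}$ is non-decreasing in $m$, and is at most $1$ for $1\le m\le\ell-1$.
\item[(iii)] $Q_h^2h^{m+1}f_m\ge d\kappa$ for all $m\ge0$, with equality for $m=\ell-1$.
\item[(iv)] $f_{\ell-1}\ge\kappa/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
By cross-multiplication, term $n+1$ in \eqref{eq:sigma} is at least term $n$ exactly when $q\le2^{n+1}-n-2$, and the terms agree at equality. So $n=\ell$ is a minimizer. Since $q+\ell\ge2^\ell-1$, we get $\nu\ge2^{\ell-2}$. The term $n=1$ gives $\nu\le q$, so $1\le Q_h\le d$.

Item (i) is a substitution. Item (ii) follows from $hf_m/f_{m-1}=h^{1-\nu2^{1-m}}$. For (iii), put $n=m+1$ and note that $Q_h^2h^{n}f_{n-1}/(d\kappa)=h^{q+n-4\nu(1-2^{-n})}$. Finally, $\nu(2-2^{2-\ell})=q+\ell-2\nu\le q$, because $2\nu\ge2^{\ell-1}\ge\ell$. This is (iv).
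\end{proof}

\section{Quantum algorithms}
\label{sec:alg}

We first reduce the problem to estimation in $\ell_\infty$-norm and treat the three simpler oracles. Sections~\ref{sec:tables} and~\ref{sec:listing} then develop the algorithm for distribution oracles.

\subsection{Phase, probability and lattice oracles}

\begin{lemma}[Thresholding]
\label{lem:threshold}
From $\mathbf u$ with $\norm{\mathbf u-V}_\infty\le a/3$, one can compute $\mathbf v$ with $\norm{\mathbf v-V}_p\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $v_j=u_j$ if $|u_j|>2a/3$, and $v_j=0$ otherwise. In both cases $|v_j-V_j|\le\min\{a,|V_j|\}$. Hence $\norm{\mathbf v-V}_p\le a^{1-q/p}=\varepsilon$.
\end{proof}

\begin{lemma}[Estimation by search]
\label{lem:simple}
One can estimate $V$ to $\ell_\infty$-error $a/3$ with $\Ot(\sqrt{dk}/a)$ phase queries, with $\Ot(\sqrt{dk/a})$ probability queries, or with $\Ot(B/a)$ lattice queries.
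\end{lemma}

\begin{proof}
The lattice bound is (F3). For the other two, we use a test that accepts $j$ if $|V_j|\ge a/3$ and rejects it if $|V_j|\le a/6$, with a sufficiently small inverse polynomial error. By (F1) and (F2), this test costs $\Ot(1/a)$ phase queries. With $\Ot(1/\sqrt a)$ probability queries, (F1) estimates $V_j$ to error $(V_j+a)/100$, which also gives such a test.

Split $[d]$ into $\lceil k\rceil$ blocks of size $O(d/k)$. In each block, repeatedly search for an accepted index that is not yet listed and list it, until a search fails. One search takes $\Ot(\sqrt{d/k})$ tests. Amplitude amplification increases probabilities by at most a polynomial factor, so with high probability every listed index has $|V_j|>a/6$. There are at most $6^qk$ such indices. Thus there are $O(k)$ searches and $\Ot(\sqrt{dk})$ tests. With high probability, the final list $J$ contains every $j$ with $|V_j|\ge a/3$.

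Output $0$ outside $J$, and estimate each coordinate in $J$ separately. With phase queries this costs $\Ot(k/a)$. With probability queries, first learn $V_j+a$ up to a constant factor as above, and then apply (F1) with $M=O(\sqrt{V_j+a}/a)$. H\"older's inequality gives
\[
\sum_{j\in J}\sqrt{V_j+a}\le|J|^{1-1/(2q)}+|J|\sqrt a=O(k\sqrt a),
\]
so the cost is $\Ot(k/\sqrt a)$. Since $k\le d$, both costs are within the stated bounds.
\end{proof}

\subsection{Tables of collisions}
\label{sec:tables}

Fix $h\in[1,d^{1/q}]$, and use the notation \eqref{eq:params} together with
\[
N=\lceil d/h\rceil,\qquad L=\lceil q\rceil,\qquad\Lambda=\lceil\log d\rceil,\qquad C_m=dh^{-\min\{m,q\}}.
\]
Then $C_m\le N\le2d/h$ for $m\ge1$, and $C_L=\kappa$.

In this subsection we have standard query access to an array $y$ with $L$ rows, $N$ columns and entries in $[d]_0$. An \emph{$m$-chain} of $j\in[d]$ is a tuple $u=(b_1,\dots,b_m)$ of positions such that $b_i$ is in row $i$ and $y_{b_i}=j$. We write $|u|=m$. The array is \emph{typical} if
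\begin{itemize}
\item every $j\in[d]$ occurs at most $\Lambda$ times in each row, and
\item for each $m\in[L]$, there are at most $\Lambda C_m$ $m$-chains in total.
\end{itemize}
The chains of $j$ form a tree, rooted at the empty chain, in which the parent of a chain is obtained by deleting its last position. For typical $y$, this tree has at most $\Lambda^{L+1}$ vertices.

A \emph{table} is a tuple $x=(x_1,\dots,x_d)$ in which $x_j$ is a chain of $j$. For weights $g=(g_0,\dots,g_M)$ with $g_0=1$ and $M\le L$, let $\pi_g$ be the distribution on tables under which the $x_j$ are independent, have length at most $M$, and equal $u$ with probability proportional to $g_{|u|}$. Let $\ket{\pi_g}=\sum_x\sqrt{\pi_g(x)}\ket x$.

\begin{lemma}[Phase gates for tables]
\label{lem:gate}
Let $1/N\le\Gamma\le d^2$. Suppose that $g_1,\dots,g_M\in(0,1]$ satisfy
\[
\frac{g_m}{g_{m-1}}\ge\frac1{4\Lambda N}\quad\text{and}\quad\frac{g_m}{g_i}\le\Gamma\qquad(0\le i<m\le M).
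\]
There is a circuit with $\Ot(\sqrt{N\Gamma})$ queries that, for every typical $y$, implements the phase gate of $\ket{\pi_g}$ on the span of all tables, to error $d^{-10}$.
\end{lemma}

\begin{proof}
\emph{The walk and its gap.} Consider the following continuous-time walk on the chains of $j$ of length at most $M$. A chain moves to each child at rate $1$, and an $m$-chain moves to its parent at rate $g_{m-1}/g_m$. This walk is reversible for the marginal $\pi_j$ of $\pi_g$. Its Dirichlet form is
\[
\mathcal E(\phi)=\sum_{u'\text{ child of }u}\pi_j(u)\big(\phi(u')-\phi(u)\big)^2.
\]
Every proper descendant $u''$ of $u$ has $\pi_j(u'')\le\Gamma\pi_j(u)$. Applying Cauchy--Schwarz along paths from the root, we get
\[
\mathrm{Var}_{\pi_j}(\phi)\le\sum_u\pi_j(u)\big(\phi(u)-\phi(\emptyset)\big)^2\le L\Lambda^{L+1}\Gamma\,\mathcal E(\phi).
\]
So the spectral gap is at least $\Delta=1/(L\Lambda^{L+1}\Gamma)$.

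Run these walks independently for all $j$, and let $H$ be the symmetrized negative generator of the resulting walk on tables. Explicitly, $H(x,x)$ is the total rate out of $x$. If $x'$ arises from $x$ by extending one chain to length $m$, then $H(x,x')=H(x',x)=-\sqrt{g_{m-1}/g_m}$. All other entries vanish. The matrix $H$ is a sum of positive semidefinite terms on different tensor factors. Hence $H\ket{\pi_g}=0$, and all its other eigenvalues are at least $\Delta$.

\emph{Truncation.} Call a table \emph{sparse} if it has no chain longer than $M$ and, for every $m\in[M]$, at most
\[
c_m=6\Lambda C_mg_m+50\log d
\]
chains of length $m$. Under $\pi_g$, the number of chains of length $m$ is a sum of independent indicators, with mean at most $\Lambda C_mg_m$. By the Chernoff bound it exceeds $c_m$ with probability at most $2^{-c_m}$. So the projector $\Pi$ onto sparse tables satisfies $\norm{(I-\Pi)\ket{\pi_g}}\le\sqrt L\,d^{-25}$.

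Let $H'$ be the principal submatrix of $H$ on sparse tables. By interlacing, all its eigenvalues except the lowest are at least $\Delta$. The rate out of any table is at most $LN+4d\Lambda N$, and $\norm H$ is at most twice this. Thus $\norm H\le d^3$, and also $1/\Delta\le d^3$. Now
\[
\norm{H'\Pi\ket{\pi_g}}=\norm{\Pi H(I-\Pi)\ket{\pi_g}}=O(d^{-22}).
\]
It follows that the lowest eigenvector of $H'$ is within $O(d^{-19})$ of $\ket{\pi_g}$, and that its eigenvalue is at most $\Delta/4$. It suffices to implement the phase gate of this eigenvector.

\emph{Implementation.} Put
\[
F=LN+\sum_{m=1}^Mc_m\frac{g_{m-1}}{g_m}\le LN+\sum_{m=1}^M\big(6\Lambda C_m+200\Lambda N\log d\big)=\Ot(N).
\]
Without queries, we can apply a unitary $W$, controlled on $x$, that for sparse $x$ prepares the auxiliary state
\[
\frac1{\sqrt F}\sum_{b}\ket{b,\uparrow}+\sum_{j:\,x_j\ne\emptyset}\sqrt{\frac{g_{|x_j|-1}}{Fg_{|x_j|}}}\,\ket{\mathrm{last}(x_j),\downarrow}+\xi_x\ket\bot .
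\]
Here $b$ ranges over all $LN$ positions, and $\xi_x\ge0$ normalizes the state. Let $S$ exchange $\ket{x,b,\uparrow}$ and $\ket{x',b,\downarrow}$ whenever $j=y_b\ne0$, the position $b$ is in row $|x_j|+1\le M$, and $x'$ is obtained by appending $b$ to $x_j$. Let $S$ fix all other basis states. This involution maps tables to tables. It takes two queries, to compute and uncompute $y_b$.

Comparing entries shows that the block of $W^\dagger SW$ on sparse tables, with the auxiliary register in its initial state, is $I-H'/F$. By (F6), an eigenvalue $\lambda$ of $H'$ corresponds to the eigenphases $\pm2\arcsin\sqrt{\lambda/(2F)}$ of a two-query unitary. The absolute values of these phases for $\lambda\le\Delta/4$ and for $\lambda\ge\Delta$ differ by at least $\sqrt{\Delta/(2F)}$. Phase estimation separates the two cases, to any inverse polynomial error, with $\Ot(\sqrt{F/\Delta})=\Ot(\sqrt{N\Gamma})$ queries. As in \cite{MNRS11}, we apply the phase $e^{i\pi/3}$ in the first case and then uncompute. On tables that are not sparse, which we recognize without queries, we do nothing.
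\end{proof}

\begin{lemma}[Annealing]
\label{lem:anneal}
There are weights $g_0,\dots,g_L\in(0,1]$ with $g_0=g_L=1$, and a circuit with $\Ot(Q_h)$ queries, such that for every typical $y$ the circuit prepares $\ket{\pi_g}$ to error $1/d$.
\end{lemma}

\begin{proof}
For $1\le m<L$, let $\rho_m=\min\{1,hf_m/f_{m-1}\}$ and $g_m=\rho_1\cdots\rho_m$. Let $g_L=1$ and $\rho_L=1/g_{L-1}$. By Lemma~\ref{lem:params}(ii), the $\rho_m$ are non-decreasing, and
\[
g_m=\min_{0\le i\le m}h^if_i\qquad(m<L).
\]
Items (i) and (iii) of that lemma then give
\begin{equation}
\label{eq:rho}
\frac1N\le\rho_1\le\dots\le\rho_L\le\frac{hQ_h^2}{d\kappa}\le d^2.
\end{equation}

We start from the table of empty chains and proceed in stages $M=1,\dots,L$. In stage $M$, put $n=\lceil\sqrt{\Lambda C_Mg_M}\,\rceil$ and pass through the states with weights
\[
(g_0,\dots,g_{M-1},t^2g_M),\qquad t=0,\tfrac1n,\dots,1.
\]
The state at $t=0$ is the last state of the previous stage.

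The $j$th tensor factor of these states is proportional to $\phi_j+t\chi_j$, where $\phi_j\perp\chi_j$ and $\norm{\phi_j}\ge1$. Here $\norm{\chi_j}^2$ is $g_M$ times the number of $M$-chains of $j$. One step rotates this factor by an angle $\theta_j\le\norm{\chi_j}/n$, so $\sum_j\theta_j^2\le1$. Consecutive states therefore have overlap
\[
\prod_j\cos\theta_j\ge1-\frac12\sum_j\theta_j^2\ge\frac12.
\]
By (F5), the stage takes $\Ot(n)$ phase gates.

We check that Lemma~\ref{lem:gate} provides these gates with $\Gamma=\rho_M$. For $M<L$, every ratio of consecutive weights is at most $\rho_M\le1$, and hence so is every nonempty product of such ratios. For $M=L$, all weights are at most $1$, and those below level $L$ are at least $1/\rho_L$. The lower bound on ratios follows from \eqref{eq:rho}, except at the top level when $n\ge2$. In that case $n^2\le4\Lambda C_Mg_M$, so for $t>0$ the top ratio is at least
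\[
\frac{\rho_M}{n^2}\ge\frac1{4\Lambda C_Mg_{M-1}}\ge\frac1{4\Lambda N}.
\]
For $t=0$ we use the weights $(g_0,\dots,g_{M-1})$, or, if $M=1$, the fact that the state is known.

Stage $M$ thus costs $\Ot\big(\sqrt{(1+C_Mg_M)N\rho_M}\big)$ queries. By \eqref{eq:rho} and $N\le2d/h$, we have $N\rho_M\le2Q_h^2/\kappa$. Since $\kappa\ge1$ and $C_Lg_L=\kappa$, it remains only to bound $C_Mg_MN\rho_M$ for $M<L$. In that case $M<q$, and
\[
C_Mg_MN\rho_M\le dh^{-M}\cdot h^Mf_M\cdot\frac{2d}h\cdot\frac{hf_M}{f_{M-1}}=2d^2\frac{f_M^2}{f_{M-1}}=2Q_h^2 .
\]
There are $\Ot(\sqrt d)$ phase gates in all, so their errors add up to $o(1/d)$.
\end{proof}

\subsection{Listing the large coordinates}
\label{sec:listing}

\begin{lemma}[One scale]
\label{lem:list}
Let $h\in[1,d^{1/q}]$. Suppose that $P$ is a distribution on $[d]_0$ with
\[
\sum_{j\in[d]}P_j^q\le d^{1-q}\qquad\text{and}\qquad\max_{j\in[d]}P_j\le 2h/d.
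\]
With $\Ot(Q_h)$ calls to a sampler for $P$, one can output a set of size $\Ot(\kappa)$ that, with probability at least $1-1/d$, contains every $j\in[d]$ with $P_j\ge h/d$.
\end{lemma}

\begin{proof}
We simulate queries to an array $y$ with independent entries of law $P$, using the purification idea of \cite{Zha19}. Keep one register, initially $\ket0$, for each position. To query position $b$, apply the sampler $U$ to register $b$, add the label of its content to the answer register, and apply $U^\dagger$. With controlled swaps, this takes two calls even when $b$ is in superposition. After conjugation by $U$ on all these registers, they start in the state $U\ket0$ and serve only as controls in the computational basis. So the output distribution is exactly that for a random array.

The expected number of $m$-chains is $N^m\sum_{j\in[d]}P_j^m$. For $m\le q$, the power mean inequality gives $\sum_jP_j^m\le d^{1-m}$. For $m=L$, we have $\sum_jP_j^L\le(2h/d)^{L-q}d^{1-q}$. In both cases the expectation is at most $4^LC_m$. Also $NP_j\le4$, so $j$ occurs more than $\Lambda$ times in a given row with probability at most $(4e/\Lambda)^\Lambda$. By Markov's inequality and a union bound, $y$ is typical with probability $1-o(1)$.

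In one round, we run Lemma~\ref{lem:anneal}, measure the table, and keep $\{j:|x_j|=L\}$ if this set has at most $\Lambda\kappa$ elements. For typical $y$, every table meets this size bound.

Fix $j$ with $P_j\ge h/d$. With probability at least $(1-1/e)^L-o(1)$, the array is typical and $j$ occurs in every row. Then $j$ has an $L$-chain. Its weight is $1$ and no weight is larger, so the round keeps $j$ with probability at least $\Lambda^{-L-1}-1/d$. The union of polylogarithmically many independent rounds has the required properties.
\end{proof}

\begin{lemma}[Estimation from a sampler]
\label{lem:dist}
Let $V\ge0$ and $\norm V_q\le1$. Given a sampler for the distribution with $P_j=V_j/B$ for $j\in[d]$, one can estimate $V$ to $\ell_\infty$-error $a/3$ with $\Ot(d^{1-\sigma}k^\sigma)$ calls.
\end{lemma}

\begin{proof}
We first find a set $J$ of size $\Ot(k)$ that contains all $j$ with $V_j\ge a/3$. If $6^qk>d$, take $J=[d]$. Otherwise start from $J=\emptyset$, and go through the thresholds $2^{-1},2^{-2},\dots$, ending with the one in $(a/6,a/3]$.

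At threshold $2^{-i}$, all coordinates outside $J$ are at most $2^{1-i}$. Relabel the elements of $J$ as $0$, apply Lemma~\ref{lem:list} with $h=2^{-i}d^{1/q}\ge1$, and add its output to $J$. The hypotheses hold because $\sum_jP_j^q\le B^{-q}=d^{1-q}$ and $2^{-i}/B=h/d$. At each of these $O(\log d)$ thresholds we have $\kappa=2^{iq}\le6^qk$. This gives the claimed size and cost.

Now let $X$ be the $j$th unit vector if the sampled label $j$ lies in $J$, and zero otherwise. Then
\[
\E\norm X=\sum_{j\in J}\frac{V_j}{B}\le\frac{|J|^{1-1/q}}B=\Ot\Big(\frac{ka}B\Big).
\]
By (F4), we can estimate all $P_j$ with $j\in J$ to error $a/(3B)$ using $\Ot(\sqrt{kB/a})$ calls. For $h=(d/k)^{1/q}$, Lemma~\ref{lem:params}(iii) with $m=0$ gives $\sqrt{kB/a}=\sqrt{kd/h}\le d^{1-\sigma}k^\sigma$. Multiply the estimates by $B$, and output $0$ outside $J$.
\end{proof}

\subsection{Results}

\begin{theorem}[Algorithms at low precision]
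\label{thm:upper}
Fix $1\le q<p\le\infty$. Let $d^{1/p-1/q}\le\varepsilon\le1$ and $k=\varepsilon^{-1/(1/q-1/p)}$. For rewards of $\ell_q$-norm at most $1$, the value can be estimated to $\ell_p$-error $\varepsilon$ with $\Ot(Q^*)$ reward queries, where $Q^*$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{r|c|c|c|c}
Oracle & Phase & Probability & Distribution & Lattice\\\hline
$Q^*$ & $d^{\frac12}k^{\frac12+\frac1q}$ & $d^{\frac12}k^{\frac12+\frac1{2q}}$ & $d^{1-\sigma}k^\sigma$ & $d^{1-\frac1q}k^{\frac1q}$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Preparing the superposition over $\omega$ and making one distribution query gives a sampler with $P_j=V_j/B$. Apply Lemma~\ref{lem:simple} or Lemma~\ref{lem:dist}, followed by Lemma~\ref{lem:threshold}.
\end{proof}

\section{Lower bounds}
\label{sec:lb}

All four lower bounds use one reward vector with randomly planted large coordinates. We first show that a successful algorithm must react to the planting of an average coordinate. We then bound the speed of this reaction for each oracle.

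\subsection{Reduction to noticing a planted coordinate}

Fix the constants $c=1/(16\ell^2)$ and $\lambda=(c/20)^{1/(1/q-1/p)}$, and put
\[
\kappa=\lambda k,\qquad h=(d/\kappa)^{1/q},\qquad\alpha=\kappa^{-1/q}.
\]
Choose $\varepsilon_0=\varepsilon_0(p,q)>0$ so that $\varepsilon\le\varepsilon_0$ implies $\kappa\ge400$. These parameters agree with \eqref{eq:params}, and they satisfy
\[
\kappa\le d/100,\qquad h\ge20/c,\qquad\varepsilon=\frac c{20}\,\alpha\kappa^{1/p}.
\]

Let $z=(z_1,\dots,z_d)$ have independent entries. Each is a \emph{heavy} symbol with probability $\kappa/d$, and is otherwise uniform on a finite set of \emph{light} symbols. A family of unitaries $O_z$ is \emph{planted} if, whenever $z$ has at most $2\kappa$ heavy entries, $O_z$ is a reward oracle for a vector $\mathbf r$ with
\[
r_j\in[2c\alpha,\alpha/4]\ \text{ if $z_j$ is heavy},\qquad r_j\in[0,\alpha/(4h)]\ \text{ if $z_j$ is light}.
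\]
Such a vector is admissible: since $\alpha/h=d^{-1/q}$, we have $\norm{\mathbf r}_q\le(2\kappa)^{1/q}\alpha/4+1/4\le1$.

Fix a circuit with $Q$ queries and defer its measurements. We run it on every $O_z$, whether or not the promise holds. At a given time, let $\Psi_i^*$ be its state when $z_i$ is replaced by the heavy symbol, and $\Psi_i^u$ its state when $z_i$ is replaced by the light symbol $u$. Both depend on the other entries of $z$. We write $\Eb$ for the average over these entries and a uniform $i\in[d]$, and $\E_u$ for the average over light symbols.

For oracles with a coordinate register, let $\Pi_i$ project that register onto $\ket i$. Every state satisfies $\sum_i\norm{\Pi_i\Psi}^2\le1$. Averaging over $z$, and conditioning on whether $z_i$ is heavy, gives
\begin{equation}
\label{eq:weights}
\Eb\norm{\Pi_i\Psi_i^*}^2\le\frac1\kappa,\qquad\Eb\,\E_u\norm{\Pi_i\Psi_i^u}^2\le\frac1{d-\kappa}\le\frac2d.
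\end{equation}

\begin{lemma}[Necessary loss of overlap]
\label{lem:overlap}
If the circuit solves the estimation problem and the family is planted, then its final states satisfy $\Eb\,\E_u\re\langle\Psi_i^*,\Psi_i^u\rangle\le49/50$.
\end{lemma}

\begin{proof}
Let $J$ be the set of heavy positions. From the output $\mathbf v$, form $\widehat J=\{j:v_j\ge3c\alpha/2\}$, and replace it by $\emptyset$ if it has more than $3\kappa$ elements.

By Chebyshev's inequality, $\kappa/2\le|J|\le2\kappa$ with probability at least $0.99$. Suppose that this holds and that $\norm{\mathbf v-\mathbf r}_p\le\varepsilon$. Light rewards are at most $c\alpha$, so every misclassified coordinate has error at least $c\alpha/2$. For finite $p$ there are at most $(2\varepsilon/(c\alpha))^p\le\kappa/10$ of them, and for $p=\infty$ there are none. Hence
\[
\E|\widehat J\cap J|\ge0.99\cdot\tfrac23\cdot0.4\kappa\ge\kappa/4.
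\]
Averaged over $i$, the probability that $i\in\widehat J$ is therefore at least $1/4$ when $i$ is heavy. When $i$ is light, it is at most $3\kappa/(d-\kappa)\le1/20$.

The probabilities of an event in two pure states differ by at most the Euclidean distance of the states. Thus $\Eb\,\E_u\norm{\Psi_i^*-\Psi_i^u}\ge1/5$, and the mean squared distance is at least $1/25$. This is the claim.
\end{proof}

\subsection{Phase, probability and lattice oracles}

For these oracles, the adversary argument of \cite{Amb02} suffices.

\begin{lemma}[Lower bounds without a background]
\label{lem:simplelb}
The estimation problem requires $\Omega(\sqrt{d\kappa}/\alpha)$ phase queries, $\Omega(\sqrt{d\kappa/\alpha})$ probability queries, or $\Omega(B/\alpha)$ lattice queries.
\end{lemma}

\begin{proof}
Use a single light symbol $0$, with reward $0$, and give heavy coordinates the reward $\alpha/4$. For probability oracles, use the rotation by $\arcsin\sqrt{r_j}$. These families are planted. The overlap in Lemma~\ref{lem:overlap} starts at $1$.

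Let $O^*$ and $O^0$ be the query operators for two inputs that differ only at $i$. A query changes the overlap of their states by $\langle\Psi_i^*,((O^*)^\dagger O^0-I)\Psi_i^0\rangle$. For lattice oracles, the operator in this expression has norm at most $\alpha/(8B)$. For phase and probability oracles it is supported on the range of $\Pi_i$, and has norm at most $\delta=\alpha/8$ and $\delta=\sqrt\alpha$, respectively. In these two cases, \eqref{eq:weights} and Cauchy--Schwarz bound the average change by $\delta\sqrt{2/(d\kappa)}$. The total change must be at least $1/50$.
\end{proof}

\subsection{Distribution oracles}

Here we use a random background. Let the light symbols be the numbers $1,\dots,\ell$, and let the heavy symbol be $\zeta=\sqrt h>\ell$. Define
\[
v_z=\frac1{2\ell\sqrt d}\sum_{j=1}^dz_j\ket j,\qquad O_z=\exp\big(v_z\bra0-\ket0v_z^\dagger\big).
\]
Then
\[
O_z\ket0=\cos(\norm{v_z})\ket0+\frac{\sin\norm{v_z}}{\norm{v_z}}\,v_z.
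\]
If there are at most $2\kappa$ heavy entries, then $\norm{v_z}^2\le(\ell^2+2\kappa h/d)/(4\ell^2)\le1$, since $\kappa h/d=h^{1-q}\le1$. In that case $O_z$ is a distribution oracle for
\[
r_j=\Big(\frac{\sin\norm{v_z}}{\norm{v_z}}\Big)^2\,\frac{z_j^2}{4\ell^2}\cdot\frac\alpha h .
\]
The first factor lies in $[1/2,1]$, so the family is planted.

We spread each query over one unit of time. During queries, the state then obeys
\begin{equation}
\label{eq:ode}
\dot\Psi=\sum_{j=1}^dz_jA_j\Psi,\qquad A_j=\frac{\ket j\bra0-\ket0\bra j}{2\ell\sqrt d}\otimes Z .
\end{equation}
Here $Z$ is diagonal with entries in $\{1,-1,0\}$, and selects a forward call, an inverse call or no call. At integer times the circuit applies unitaries that do not depend on $z$. These preserve all the inner products whose derivatives we compute below. The $A_j$ are anti-Hermitian, and
\begin{equation}
\label{eq:A}
|\langle\psi,A_i\psi'\rangle|\le\frac{\norm{\Pi_i\psi}\,\norm{\psi'}+\norm\psi\,\norm{\Pi_i\psi'}}{2\ell\sqrt d}.
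\end{equation}

Let $\varphi_0=1,\varphi_1,\dots,\varphi_{\ell-1}$ be the real orthonormal polynomials for the uniform distribution on $[\ell]$, with $\deg\varphi_m=m$. The matrix $X_{mn}=\E_u[u\varphi_m(u)\varphi_n(u)]$ is symmetric and tridiagonal, and $|X_{mn}|\le\ell$. For $u\in[\ell]$, expand
\[
\Psi_i^u=\sum_{m=0}^{\ell-1}\varphi_m(u)\Psi_{i,m},\qquad\Psi_{i,m}=\E_u[\varphi_m(u)\Psi_i^u].
\]
With $A_{-i}=\sum_{j\ne i}z_jA_j$, equation \eqref{eq:ode} becomes
\begin{equation}
\label{eq:coeff}
\dot\Psi_{i,m}=A_{-i}\Psi_{i,m}+\sum_nX_{mn}A_i\Psi_{i,n}.
\end{equation}
Parseval's identity and \eqref{eq:weights} give, for every $m$,
\begin{equation}
\label{eq:coeffweights}
\Eb\norm{\Pi_i\Psi_{i,m}}^2\le2/d.
\end{equation}

\begin{lemma}[Growth of the coefficients]
\label{lem:levels}
Suppose that $3Q\le\eta Q_h$, where $0<\eta\le1$. Then $\Eb\norm{\Psi_{i,m}}^2\le\eta f_m$ at all times, for $1\le m\le\ell-1$.
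\end{lemma}

\begin{proof}
Let $w_m=\Eb\sum_{n\ge m}\norm{\Psi_{i,n}}^2$. Then $w_0=1$ at all times, and initially $w_m=0$ for $m\ge1$. Differentiate using \eqref{eq:coeff}. The terms with $A_{-i}$ vanish because $A_{-i}$ is anti-Hermitian. The terms with both indices at least $m$ cancel because $X$ is symmetric and $A_i$ is anti-Hermitian. As $X$ is tridiagonal, only one term remains:
\[
\dot w_m=2X_{m,m-1}\,\Eb\re\langle\Psi_{i,m},A_i\Psi_{i,m-1}\rangle.
\]
Both $\Psi_{i,m}$ and $\Psi_{i,m-1}$ have mean squared norm at most $w_{m-1}$. By \eqref{eq:A}, \eqref{eq:coeffweights} and Cauchy--Schwarz,
\[
|\dot w_m|\le\frac1{\sqrt d}\cdot2\sqrt{\frac2d}\,\sqrt{w_{m-1}}\le\frac3d\sqrt{w_{m-1}}.
\]
If $w_{m-1}\le f_{m-1}$ at all times, then Lemma~\ref{lem:params}(i) gives $w_m\le(3Q/d)\sqrt{f_{m-1}}\le\eta f_m$ at all times. The claim follows by induction on $m$.
\end{proof}

So far we have used only inputs in which coordinate $i$ is light. The next lemma transfers this information to the input in which it is heavy.

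\begin{lemma}[Extrapolation to the heavy symbol]
\label{lem:extrapolate}
Suppose that $3Q\le\eta Q_h$, where $0<\eta\le1$. Then the final states satisfy $\Eb\,\E_u\re\langle\Psi_i^*,\Psi_i^u\rangle\ge1-O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
Evaluate the interpolating polynomial at $\zeta$, and call the result
\[
\Phi_i=\sum_{m=0}^{\ell-1}\varphi_m(\zeta)\Psi_{i,m}.
\]
The polynomial $u\varphi_n(u)-\sum_mX_{mn}\varphi_m(u)$ vanishes on $[\ell]$. For $n\le\ell-2$ its degree is less than $\ell$, so it is zero. For $n=\ell-1$ it is a fixed polynomial $D(u)$ of degree $\ell$. Hence \eqref{eq:coeff} gives
\[
\dot\Phi_i=(A_{-i}+\zeta A_i)\Phi_i-D(\zeta)A_i\Psi_{i,\ell-1}.
\]
The true state satisfies $\dot\Psi_i^*=(A_{-i}+\zeta A_i)\Psi_i^*$, with the same anti-Hermitian operator. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\langle\Psi_i^*,\Phi_i\rangle=-D(\zeta)\langle\Psi_i^*,A_i\Psi_{i,\ell-1}\rangle.
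\]
We have $|D(\zeta)|=O(h^{\ell/2})$. By \eqref{eq:weights}, \eqref{eq:A}, \eqref{eq:coeffweights} and Lemma~\ref{lem:levels}, the average absolute value of this derivative is
\[
O\bigg(\frac{h^{\ell/2}}{\sqrt d}\Big(\sqrt{\frac{f_{\ell-1}}\kappa}+\sqrt{\frac2d}\Big)\bigg)=O\bigg(\sqrt{\frac{h^\ell f_{\ell-1}}{d\kappa}}\bigg)=O\Big(\frac1{Q_h}\Big).
\]
The first equality uses Lemma~\ref{lem:params}(iv), and the second uses the equality case of (iii). Initially $\Phi_i=\Psi_i^*$, so at the end
\[
\Eb\re\langle\Psi_i^*,\Phi_i\rangle\ge1-O(\eta).
\]

It remains to compare $\Phi_i$ with $\Psi_{i,0}=\E_u\Psi_i^u$. Lemma~\ref{lem:params}(ii) gives $h^mf_m\le1$ for $m\le\ell-1$. Together with Lemma~\ref{lem:levels}, this yields
\[
\Eb\norm{\Phi_i-\Psi_{i,0}}\le\sum_{m=1}^{\ell-1}O(h^{m/2})\sqrt{\eta f_m}=O(\sqrt\eta).
\]
Since $\Psi_i^*$ is a unit vector, the lemma follows.
\end{proof}

\subsection{Results}

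\begin{theorem}[Lower bounds at low precision]
\label{thm:lower}
For fixed $1\le q<p\le\infty$ there is an $\varepsilon_0>0$ with the following property. If $d^{1/p-1/q}\le\varepsilon\le\varepsilon_0$, then estimating the value to $\ell_p$-error $\varepsilon$, for rewards of $\ell_q$-norm at most $1$, requires $\Omega(Q^*)$ reward queries, with $Q^*$ as in Theorem~\ref{thm:upper}. This holds for each of the four oracles, even for a one-state process with non-negative rewards.
\end{theorem}

\begin{proof}
We have $\kappa=\Theta(k)$ and $\alpha=\Theta(k^{-1/q})$, so Lemma~\ref{lem:simplelb} gives three of the bounds. For distribution oracles, take $\eta$ to be a sufficiently small constant. If $3Q\le\eta Q_h$, then Lemmas~\ref{lem:overlap} and~\ref{lem:extrapolate} contradict each other. Hence $Q=\Omega(Q_h)=\Omega(d^{1-\sigma}k^\sigma)$.
\end{proof}

\section{Applications}
\label{sec:app}

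Estimating all probabilities of an arbitrary distribution to error $\delta$ takes about $1/\delta$ calls to a sampler \cite{vA21}. Our results determine the saving when the distribution is promised to have $\ell_q$-norm within a constant factor of that of the uniform distribution.

\begin{corollary}[Estimating spread-out distributions]
Fix $1\le q<\infty$ and $C\ge3$, and let $C/d\le\delta\le\varepsilon_0(\infty,q)\,d^{1/q-1}$. For distributions $P$ on $[d]$ with $\norm P_q\le Cd^{1/q-1}$, the number of sampler calls needed to estimate $P$ to $\ell_\infty$-error $\delta$ is $\widetilde\Theta\big(d\,(\delta d)^{-\nu}\big)$.
\end{corollary}

\begin{proof}
For the upper bound, keep the label with probability $1/C$, and otherwise replace it by $0$. Apply Lemma~\ref{lem:dist} with $V=BP/C$ and $a=B\delta/C$. Then $k=\Theta(d(\delta d)^{-q})$, which gives the stated cost.

For the lower bound, take the one-state instances of Theorem~\ref{thm:lower} with $p=\infty$, dimension $d'=\lfloor d/2\rfloor$ and $\varepsilon=\delta(d')^{1-1/q}$. Replace the outcome $0$ by a uniformly random one of the other $d-d'$ labels. The resulting distribution has $\norm P_q^q\le2(d')^{1-q}$, so $\norm P_q\le3d^{1/q-1}$. Estimating it to error $\delta$ estimates the reward vector to error $\varepsilon$.
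\end{proof}

For $q=2$, the promise says that the collision probability is $O(1/d)$. The complexity is then $\widetilde\Theta(d^{-1/3}\delta^{-4/3})$, which saves a factor $(\delta d)^{1/3}$.

\section{Discussion \& Outlook}
\label{sec:disc}

We have counted reward queries only. We have not tried to minimize transition queries or gates, and it is open whether the optimal reward and transition counts can always be attained by the same algorithm at low precision. The polylogarithmic gap between Theorems~\ref{thm:upper} and~\ref{thm:lower} also remains.

Cornelissen and Jerbi allow the value to be rotated by an orthogonal matrix before the error is measured, and their bounds do not depend on that matrix. For $p=2$ a rotation changes nothing, so our results apply. For other $p$ it can matter a great deal. Take a distribution oracle with $q=2$ and $p=\infty$, and rotate by a Hadamard matrix. Every rotated coordinate then has the form $\sum_j\pm P_j$, so $O(\varepsilon^{-2}\log d)$ classical samples suffice by Hoeffding's inequality. At small constant $\varepsilon$, the unrotated problem needs $\Omega(d^{1/3})$ quantum queries. Determining the complexity as a function of the rotation is a natural next problem.

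\end{document}
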